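\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Bb}{\overline{B}}
\newcommand{\e}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short comparison proof for coercive Hamilton-Jacobi-Bellman equations
with unbounded controls and a discontinuity on a hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
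We give a short proof of the comparison theorem of Chasseigne, Reis and Sastre-G\'omez for
discounted Hamilton-Jacobi-Bellman equations which jump across a hyperplane. The control sets may
be unbounded. On each side, dynamics and costs are continuous and satisfy convexity and full
controllability conditions, and the cost dominates the dynamic for large controls. We cut a
stratified subsolution along the hyperplane, insert a thin strip on which it is affine in the normal
variable, and mollify once. This gives a smooth approximate subsolution, which serves as a
test-function for the supersolution and proves local comparison. Global comparison follows under
the original localization hypothesis at infinity. The value function is then the unique stratified
solution in the corresponding growth class, provided it is finite and belongs to that class.
\end{abstract}

%=====================================================================
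\section{Introduction}
%=====================================================================

Since the work of Crandall and Lions \cite{CL}, the usual route to uniqueness for viscosity
solutions has been the doubling of variables. It compares the Hamiltonian at two nearby points, so
it has to be substantially modified when the Hamiltonian jumps; the book \cite{BC} surveys what is
known in that case. For continuous, convex and coercive Hamiltonians there is a classical shortcut,
see \cite[Chapter II]{BCD}: by Jensen's inequality a mollified subsolution is almost a subsolution,
and it can be used to test the supersolution. This paper makes the shortcut work across a
hyperplane.

Write $x=(x',x_N)\in\R^N$, $\Omega_1=\{x_N>0\}$, $\Omega_2=\{x_N<0\}$ and $\Hy=\{x_N=0\}$. Each
half-space carries a control set $A_i$, a dynamic $b_i$ and a running cost $l_i$. For a discount
factor $\lambda>0$, let
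\begin{equation}\label{Hi}
  H_i(x,r,p):=\sup_{\alpha\in A_i}\big\{\lambda r-b_i(x,\alpha)\cdot p-l_i(x,\alpha)\big\},
  \qquad x\in\Ob_i .
\end{equation}
The Ishii problem is
\begin{equation}\label{ishii}
  \begin{cases}
    H_i(x,u,Du)=0 & \text{in }\Omega_i,\ i=1,2,\\
    \min\{H_1,H_2\}(x,u,Du)\le0\le\max\{H_1,H_2\}(x,u,Du) & \text{on }\Hy .
  \end{cases}
\end{equation}
It may have several solutions, even for bounded data. A subsolution is called \textbf{stratified}
if it also satisfies $H_T\le0$ on $\Hy$, where $H_T$ is the Hamiltonian of the motions along $\Hy$.
This inequality is meant to single out the value function $U_A^-$ of the control problem in which
all mixtures of the two dynamics are allowed on $\Hy$.

\medskip
\noindent\textsc{The bounded case} ---
Inequalities on lower-dimensional strata go back to Bressan and Hong \cite{BH}. For compact control
sets, Barles, Briani and Chasseigne \cite{BBC1,BBC2} proved comparison between stratified
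subsolutions and supersolutions of \eqref{ishii}. They regularize the subsolution in the tangential
variables and then use optimality principles along controlled trajectories. Related control
arguments are found in \cite{RSZ,BC15}.

There are also purely PDE proofs, written for junction conditions with piecewise smooth
test-functions. Imbert and Monneau \cite{IM} double the variables with a specially built vertex
test-function. Barles, Briani, Chasseigne and Imbert \cite[Theorem 2.5]{BBCI} shorten this to two
successive doublings, a piecewise linear correction and five subcases at the interface. Lions and
Souganidis \cite{LS}, and later Forcadel, Imbert and Monneau \cite{FIM}, reduce the question by
blow-up to a study of one-sided slopes in dimension one. Before any of these results is applied to
stratified solutions, the two notions of solution must be related.

\medskip
\noindent\textsc{The unbounded case} ---
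Chasseigne, Reis and Sastre-G\'omez \cite{CRS} allow unbounded controls, and so superlinear
Hamiltonians, when $l_i/(1+|b_i|)\to+\infty$ as $|\alpha|\to\infty$. They show that a supersolution
is locally a supersolution of a problem with compact control sets, and then quote the local
comparison result of \cite{BBC2}. Two localization hypotheses, (LOC1) and (LOC2), lead to their main
result: global comparison, and the characterization of $U_A^-$ as the unique stratified solution.

\medskip
\noindent\textsc{Main results of the paper} ---
We prove this result without using any earlier comparison theorem. Our hypotheses, stated in
Section~\ref{sect:hyp}, are continuity (A1), convexity and full controllability (A2), and the above
growth of the cost (A3). They are implied by those of \cite{CRS}. Hypothesis (LOC1), recalled in
Section~\ref{sect:gcr}, refers to two growth classes $\Cc_*$ and $\Cc^*$ and allows a subsolution to
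be pushed below a supersolution at infinity. We do not need (LOC2).

\begin{theorem}\label{main}
Assume \textup{(A1)--(A3)}.
\begin{enumerate}
  \item[$(i)$] If $u$ is a stratified subsolution and $v$ a supersolution of \eqref{ishii}, then for
  every nonempty bounded open set $\Oo\subset\R^N$,
  \[ \max_{\overline\Oo}\,(u-v)^+\le\max_{\partial\Oo}\,(u-v)^+ . \]
  \item[$(ii)$] If moreover \textup{(LOC1)} holds, $u\in\Cc_*$ and $v\in\Cc^*$, then $u\le v$ in
  $\R^N$.
  \item[$(iii)$] If $U_A^-\not\equiv-\infty$, for instance if the costs are bounded from below, then
  $U_A^-$ is a locally Lipschitz stratified solution. If in addition \textup{(LOC1)} holds and
  $U_A^-\in\Cc_*\cap\Cc^*$, it is the only stratified solution in $\Cc_*\cap\Cc^*$ and the smallest
  supersolution in $\Cc^*$.
\end{enumerate}
\end{theorem}

These statements correspond to Corollaries 4.3 and 4.5 and Proposition 4.6\,$(i)$,\,$(iii)$ of
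\cite{CRS}. That $U_A^-$ is finite and has admissible growth is used there implicitly, see
Remark~\ref{rem:proviso}. We do not discuss the other value functions $U_A^+$ and $U_A^\eta$ of that
paper.

\medskip
\noindent\textsc{The method} ---
The inequality $H_T\le0$ means that the tangential gradient of $u$ can be completed by a normal
slope $s(x')$ into a vector at which \emph{both} $H_1$ and $H_2$ are nonpositive. We move the two
halves of $u$ apart and fill the gap $|x_N|<\e^2$ using this slope. The inequality for $H_1$ now
holds down to $x_N=-\e^2$ and the one for $H_2$ up to $x_N=\e^2$. A kernel of height $\e^2$ centered
in $\Ob_i$ therefore averages only vectors which are admissible for $H_i$, and Jensen's inequality
applies. The slope $s$ is merely measurable, but it is multiplied by a factor of size $\e^2$. If the
kernel has width $\e$, the resulting error in the gradient is $O(\e)$.

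The meaning of $H_T\le0$ just described is known: it is the formula
$H_T=\min_s\max\{H_1,H_2\}$ of \cite{BC}, of which we reprove the part we need. Smooth approximate
subsolutions were used by Ishii \cite{I} for Neumann problems, and smooth subsolutions are central
in the duality theory of Vinter \cite{V}. What we add, and to our knowledge is new here, is the
insertion of the strip. It replaces the optimality principles, doublings of variables and blow-ups
of the earlier proofs. It also gives the $\min$-inequality for $U_A^-$ without the discussion of the
signs of $b_i\cdot e_N$ made in \cite{BBC1,CRS}. The method depends on convexity and coercivity, and
it does not cover the nonconvex Hamiltonians or the general junction conditions of
\cite{IM,LS,FIM}.

The proof of $(i)$ and $(ii)$ consists of the three elementary lemmas of Section~\ref{sect:prel},
Proposition~\ref{smooth}, and a few lines in Section~\ref{sect:comp}. The control problem is needed
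only for $(iii)$.

\tableofcontents

%=====================================================================
\section{Preliminaries}\label{sect:prel}
%=====================================================================

We write $B_R$ for the open ball of radius $R$ centered at the origin and $D'$ for the gradient in
$x'$. We identify $\Hy$ with $\R^{N-1}$, and ``a.e.\ on $\Hy$'' refers to the measure of $\R^{N-1}$.
If $N=1$, it means ``at the point $0$''.

\subsection{Main assumptions}\label{sect:hyp}

For $i=1,2$, the set $A_i\subset\R^d$ is closed and the following conditions hold.
\begin{enumerate}
  \item[(A1)] The maps $b_i:\Ob_i\times A_i\to\R^N$ and $l_i:\Ob_i\times A_i\to\R$ are continuous.
  \item[(A2)] For every $x\in\Ob_i$, the set
  \[ E_i(x):=\big\{(b_i(x,\alpha),c):\ \alpha\in A_i,\ c\ge l_i(x,\alpha)\big\} \]
  is convex. For every $R>0$ there are $\delta>0$ and a compact set $K_i\subset A_i$ such that
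  $\Bb_\delta\subset b_i(x,K_i)$ for all $x\in\Ob_i\cap\Bb_R$.
  \item[(A3)] $l_i(x,\alpha)/(1+|b_i(x,\alpha)|)\to+\infty$ as $|\alpha|\to\infty$, locally uniformly
  in $x\in\Ob_i$.
\end{enumerate}
By (A1) and (A2), for each $R$ there are constants $\delta,C>0$ such that, for $i=1,2$,
\begin{equation}\label{control}
  (z,C)\in E_i(x)\qquad\text{whenever }|z|\le\delta\text{ and }x\in\Ob_i\cap\Bb_R .
\end{equation}

\begin{remark}
Hypotheses (HA), (HB), (HC) of \cite{CRS} imply (A1), (A2), (A3) respectively. For the convexity,
(HB) makes $\{(b_i,l_i)(x,\alpha):\alpha\in A_i\}$ an increasing union of convex sets, and $E_i(x)$
is the sum of this set and a half-line.

Some relaxation is necessary. Besides the convexity of that set, \cite{CRS} requires
$|b_i|\to\infty$ as $|\alpha|\to\infty$, and taken literally these conditions and (A3) force $A_i$ to
be bounded. Indeed, mixing a large control, with weight $1/(1+|b_i|)$, and a fixed control of zero
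velocity would give velocities in $\Bb_1$ with arbitrarily large costs. Conditions (A1)--(A3) do
allow unbounded control sets, see Section~\ref{sect:ex}.
\end{remark}

\subsection{The control problem}

Let $A:=A_1\times A_2\times[0,1]$. For $a=(\alpha_1,\alpha_2,\mu)\in A$, set
\[
  (b,l)(x,a):=\begin{cases}
    (b_i,l_i)(x,\alpha_i)&\text{if }x\in\Omega_i,\\
    \mu\,(b_1,l_1)(x,\alpha_1)+(1-\mu)\,(b_2,l_2)(x,\alpha_2)&\text{if }x\in\Hy .
  \end{cases}
\]
A trajectory from $x$ is a pair $(X,a)$, where $X:[0,\infty)\to\R^N$ is Lipschitz,
$a:[0,\infty)\to A$ is measurable and bounded on bounded intervals, $X(0)=x$ and $\dot X=b(X,a)$
a.e. With $\tau_A(x)$ the set of these pairs,
\[
  U_A^-(x):=\inf_{(X,a)\in\tau_A(x)}\ \liminf_{T\to\infty}I_T(X,a),\qquad
  I_T(X,a):=\int_0^T l(X(t),a(t))\,e^{-\lambda t}\,dt .
\]
The lower limit is the integral over $(0,\infty)$ whenever the latter is defined.

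\subsection{Hamiltonians}

Besides \eqref{Hi} we use the global Hamiltonian
\[
  H(x,r,p):=\sup_{a\in A}\big\{\lambda r-b(x,a)\cdot p-l(x,a)\big\}
  =\max_{i\,:\,x\in\Ob_i}H_i(x,r,p),
\]
and, for $x\in\Hy$ and $q\in\R^{N-1}$, the tangential Hamiltonian
\[
  H_T(x,r,q):=\sup_{a\in A_0(x)}\big\{\lambda r-b(x,a)\cdot(q,0)-l(x,a)\big\},
\]
where $A_0(x):=\{a\in A:\ b(x,a)\cdot e_N=0\}$. From the definitions,
\begin{equation}\label{HTH}
  H_T(x,r,q)\le H\big(x,r,(q,s)\big)\qquad\text{for all }s\in\R .
\end{equation}
The first lemma is standard; compare \cite[Proposition 2.3]{CRS}.

\begin{lemma}\label{cont}
Each $H_i$ is finite, continuous, and convex in $(r,p)$. With the constants of \eqref{control},
\begin{equation}\label{coerc}
  H_i(x,r,p)\ge\lambda r+\delta|p|-C\qquad\text{for }x\in\Ob_i\cap\Bb_R .
\end{equation}
\end{lemma}

\begin{proof}
Convexity is clear, and \eqref{coerc} follows from \eqref{control}. Let $|x|,|p|\le R$. By (A3),
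all controls outside some compact set satisfy $l_i\ge(R+C+1)(1+|b_i|)$, hence
$-b_i\cdot p-l_i\le-C-1$. By \eqref{coerc} they can be left out of \eqref{Hi}. So $H_i$ is locally
the maximum of a continuous function over a fixed compact set.
\end{proof}

The second lemma is a converse of \eqref{HTH}. It supplies the normal slope.

\begin{lemma}\label{slope}
There is a Borel function $\sigma$ on $\Hy\times\R\times\R^{N-1}$ such that, whenever
$H_T(x,r,q)\le0$, the number $s=\sigma(x,r,q)$ is finite and
\[ H_1\big(x,r,(q,s)\big)\le0,\qquad H_2\big(x,r,(q,s)\big)\le0 . \]
\end{lemma}

\begin{proof}
Put $n(a):=b(x,a)\cdot e_N$ and $g(a):=\lambda r-b(x,a)\cdot(q,0)-l(x,a)$. By (A2), $n$ takes both
signs. Define
\[ s=\sigma(x,r,q):=\sup\big\{g(a)/n(a):\ a\in A,\ n(a)>0\big\}\in(-\infty,+\infty]. \]
This is lower semi-continuous in $(x,r,q)$, hence Borel. Assume $H_T(x,r,q)\le0$. We must show that
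$s<\infty$ and $g(a)\le s\,n(a)$ for all $a\in A$.

Let $n(a)<0<n(\bar a)$, and choose $\theta\in(0,1)$ with $\theta n(a)+(1-\theta)n(\bar a)=0$. The set
of all pairs $(b(x,\cdot),c)$ with $c\ge l(x,\cdot)$ is
$\bigcup_{\mu\in[0,1]}\big(\mu E_1(x)+(1-\mu)E_2(x)\big)$, which is convex. So there is
$a_0\in A_0(x)$ with
\[ \theta g(a)+(1-\theta)g(\bar a)\le g(a_0)\le0 . \]
Dividing by $(1-\theta)n(\bar a)=-\theta n(a)>0$ gives $g(\bar a)/n(\bar a)\le g(a)/n(a)$. Thus
$s\le g(a)/n(a)$. This shows that $s$ is finite and settles the case $n(a)<0$. For $n(a)>0$ the
inequality holds by the choice of $s$, and for $n(a)=0$ it is the assumption.
\end{proof}

\subsection{Viscosity solutions}

Sub and supersolutions are real-valued functions on $\R^N$, and test-functions $\phi$ are $C^1$.

\begin{definition}\
\begin{enumerate}
  \item[$(i)$] A lower semi-continuous function $v$ is a supersolution of \eqref{ishii} if
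  $H(x,v(x),D\phi(x))\ge0$ at every local minimum point $x$ of $v-\phi$.
  \item[$(ii)$] An upper semi-continuous function $u$ is a stratified subsolution if
  \begin{itemize}
    \item at every local maximum point $x$ of $u-\phi$, we have $H_i(x,u(x),D\phi(x))\le0$ for some
    $i$ such that $x\in\Ob_i$;
    \item at every local maximum point $x$ of $(u-\phi)|_\Hy$, we have
    $H_T(x,u(x),D'\phi(x))\le0$.
  \end{itemize}
  \item[$(iii)$] A stratified solution is a function with both properties.
\end{enumerate}
\end{definition}

The third lemma is the usual consequence of coercivity.

\begin{lemma}\label{lip}
A stratified subsolution $u$ is locally Lipschitz and satisfies
\begin{equation}\label{ae}
  H_i(x,u,Du)\le0\ \text{ a.e.\ in }\Omega_i\ \ (i=1,2),\qquad
  H_T(x,u,D'u)\le0\ \text{ a.e.\ on }\Hy .
\end{equation}
\end{lemma}

\begin{proof}
Take $\delta,C$ for the ball $\Bb_{2R}$. Given $x\in B_R$ and $L>0$, let $y$ maximize
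$u-L|\cdot-x|$ over $\Bb_{2R}$, so that $u(y)\ge u(x)$. If $y\in\partial B_{2R}$, then
$LR\le\max_{\Bb_{2R}}u-u(x)$. If $y$ is interior and $y\ne x$, then $\delta L\le C-\lambda u(x)$ by
\eqref{coerc}. Both fail for $L=C'(1+|u(x)|)$, with $C'$ large and independent of $x$. For this $L$
we have $y=x$, whence
\[ u(z)\le u(x)+C'(1+|u(x)|)\,|z-x|\qquad\text{for all }x,z\in B_R . \]
If $C'|z-x|\le1/2$, this gives $u(x)\ge\min\{0,2u(z)-1\}$. So $u$ is locally bounded, and then
locally Lipschitz by the same inequality.

By Rademacher's theorem, $u$ and $u|_\Hy$ are differentiable a.e. At a point of differentiability,
a function is touched from above by a $C^1$ function with the same gradient
\cite[Lemma II.1.7]{BCD}. This gives \eqref{ae}.
\end{proof}

%=====================================================================
\section{Smooth approximation of subsolutions}
%=====================================================================

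\subsection{Inserting a strip}

The following proposition is the main step of the paper.

\begin{proposition}\label{smooth}
Assume \textup{(A1)--(A3)}, and let $u$ be a locally Lipschitz function satisfying \eqref{ae}. There
are functions $u_\e\in C^\infty(\R^N)$ such that, as $\e\to0$,
\begin{equation}\label{approx}
  u_\e\to u\quad\text{and}\quad H(x,u_\e,Du_\e)^+\to0\qquad\text{locally uniformly in }\R^N .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: the strip.} Let $u_0(y'):=u(y',0)$ and
$s(y'):=\sigma\big((y',0),u_0(y'),Du_0(y')\big)$. The function $s$ is defined a.e.\ and measurable.
It is locally essentially bounded, by \eqref{ae}, Lemma~\ref{slope} and \eqref{coerc}. For
$0<\e<1$, put
\[ \chi(t):=\max\{-\e^2,\min\{t,\e^2\}\},\qquad \pi(y):=y-\chi(y_N)\,e_N . \]
The map $\pi$ projects the strip $\{|y_N|\le\e^2\}$ onto $\Hy$, and translates the two remaining
half-spaces onto $\Omega_1$ and $\Omega_2$. Define, almost everywhere,
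\[
  w(y):=u(\pi(y))+s(y')\chi(y_N),\qquad
  P(y):=\begin{cases}
    Du(\pi(y))&\text{if }|y_N|>\e^2,\\
    \big(Du_0(y'),s(y')\big)&\text{if }|y_N|<\e^2 .
  \end{cases}
\]
The field $P$ is locally bounded, uniformly in $\e$. For $i=1,2$ we have
\begin{equation}\label{overlap}
  H_i\big(\pi(y),u(\pi(y)),P(y)\big)\le0\qquad
  \text{for a.e.\ }y\text{ with }\operatorname{dist}(y,\Omega_i)<\e^2 .
\end{equation}
Outside the strip this is the first part of \eqref{ae}. Inside, it follows from the second part and
Lemma~\ref{slope}.

\smallskip
\noindent\textbf{Step 2: mollification.} Let $\rho\in C_c^\infty(B_1)$ be nonnegative with integral
$1$, and set
\[ \rho_\e(z):=\e^{-N-1}\rho\big(z'/\e,\,z_N/\e^2\big),\qquad u_\e:=w*\rho_\e . \]
The function $u\circ\pi$ is locally Lipschitz. Its gradient is $P$ outside the strip and $(Du_0,0)$
inside. The derivative $\partial_N(s\chi)$ is $0$ outside and $s$ inside. Hence
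$Dw=P+(D'(s\chi),0)$ in the sense of distributions, and
\[ Du_\e=P*\rho_\e+\big((s\chi)*D'\rho_\e,\,0\big). \]
Since $s\chi=O(\e^2)$ locally and $\|D'\rho_\e\|_{L^1}=O(1/\e)$, we get, locally uniformly,
\begin{equation}\label{errors}
  u_\e=u+O(\e),\qquad Du_\e=P*\rho_\e+O(\e).
\end{equation}

\smallskip
\noindent\textbf{Step 3: Jensen's inequality.} Let $x\in\Ob_i\cap\Bb_R$. If $\rho_\e(x-y)\ne0$, then
$\operatorname{dist}(y,\Omega_i)<\e^2$ and $|\pi(y)-x|\le2\e$. As $H_i$ is convex in $p$ and
uniformly continuous on compact sets, \eqref{errors} and \eqref{overlap} give
\begin{align*}
  H_i\big(x,u_\e(x),Du_\e(x)\big)
  &=H_i\big(x,u(x),P*\rho_\e(x)\big)+o(1)\\
  &\le\int H_i\big(x,u(x),P(y)\big)\,\rho_\e(x-y)\,dy+o(1)\\
  &=\int H_i\big(\pi(y),u(\pi(y)),P(y)\big)\,\rho_\e(x-y)\,dy+o(1)\ \le\ o(1),
\end{align*}
uniformly in $x\in\Ob_i\cap\Bb_R$. At points of $\Hy$ this holds for both values of $i$, which
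proves \eqref{approx}.
\end{proof}

\subsection{The converse}

The usual stability argument shows that \eqref{approx} characterizes stratified subsolutions. This
is not needed for comparison, but it shortens the study of the value function.

\begin{lemma}\label{converse}
If $u$ and some functions $u_\e\in C^1(\R^N)$ satisfy \eqref{approx}, then $u$ is a stratified
subsolution. In particular, every locally Lipschitz function satisfying \eqref{ae} is one.
\end{lemma}

\begin{proof}
Let $x$ be a local maximum point of $u-\phi$, which we may assume strict. Then $u_\e-\phi$ has local
maximum points $x_\e\to x$, where $Du_\e=D\phi$. Along a subsequence they lie in the same $\Ob_i$.
In the limit, $x\in\Ob_i$ and $H_i(x,u(x),D\phi(x))\le0$.

For a strict local maximum of $(u-\phi)|_\Hy$, we get $x_\e\in\Hy$ with $x_\e\to x$ and
$D'u_\e(x_\e)=D'\phi(x_\e)$. By \eqref{coerc}, a subsequence of $\partial_Nu_\e(x_\e)$ converges to
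some $s\in\R$. Then $H\big(x,u(x),(D'\phi(x),s)\big)\le0$, and \eqref{HTH} gives the tangential
inequality. The last assertion follows from Proposition~\ref{smooth}.
\end{proof}

%=====================================================================
\section{The value function}
%=====================================================================

In this section (A1)--(A3) hold and $U:=U_A^-$. Apart from the use of Lemma~\ref{converse}, the
arguments are the standard ones of dynamic programming; see \cite{BCD,BBC1}.

\subsection{The dynamic programming principle}

Assign to each $(X,a)\in\tau_A(x)$ a finite time $T\ge0$, which may depend on the trajectory. Then
\begin{equation}\label{dpp}
  U(x)=\inf_{(X,a)\in\tau_A(x)}\big\{I_T(X,a)+e^{-\lambda T}U(X(T))\big\}.
\end{equation}
Indeed, the total cost of $(X,a)$ is $I_T(X,a)$ plus $e^{-\lambda T}$ times the total cost of
$(X,a)(T+\cdot)$, and this tail can be replaced by any element of $\tau_A(X(T))$. By
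\eqref{control}, a trajectory given only on $[0,T]$ can be continued by staying at rest.

We shall construct only straight trajectories. Their controls come from Filippov's lemma \cite{F}:
\emph{if $J$ is a compact interval, $K\subset\R^d$ is compact, $F:J\times K\to\R^k$ is continuous
and $0\in F(t,K)$ for all $t$, then $F(t,\alpha(t))=0$ a.e.\ for some measurable $\alpha:J\to K$.}

\begin{lemma}\label{select}
Let $X:J\to\Ob_i$ be continuous on a compact interval, and let $(\xi,c)\in E_i(X(t))$ for all
$t\in J$. There is a bounded measurable $\alpha:J\to A_i$ with $b_i(X,\alpha)=\xi$ and
$l_i(X,\alpha)\le c$ a.e.
\end{lemma}

\begin{proof}
By (A3), the controls with $l_i(X(t),\alpha)\le c$ for some $t\in J$ lie in a compact set
$K\subset A_i$. Take $F(t,\alpha)=\big(b_i(X(t),\alpha)-\xi,\ (l_i(X(t),\alpha)-c)^+\big)$.
\end{proof}

\subsection{Regularity}

\begin{proposition}\label{Ulip}
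If $U\not\equiv-\infty$, then $U$ is finite and locally Lipschitz.
\end{proposition}

\begin{proof}
Let $U(x_0)>-\infty$ and $R>|x_0|$. Staying at rest shows that $U\le C/\lambda$ in $\Bb_R$. Given
$x,y\in\Bb_R$, travel along the segment from $x$ to $y$ at speed $\delta$. Apply \eqref{control} and
Lemma~\ref{select} on the time interval spent in each $\Ob_i$. This makes the segment a trajectory
with running cost at most $C$, for any choice of $\mu$. By \eqref{dpp},
\[ U(x)\le CT+e^{-\lambda T}U(y),\qquad T=|x-y|/\delta . \]
Taking $x=x_0$ bounds $U$ from below in $\Bb_R$. The same inequality then gives
$U(x)-U(y)\le\big(C+\lambda\sup_{\Bb_R}|U|\big)|x-y|/\delta$.
\end{proof}

\subsection{The value function is a stratified solution}

\begin{theorem}\label{exist}
If $U\not\equiv-\infty$, then $U$ is a stratified solution of \eqref{ishii}.
\end{theorem}

\begin{proof}
\textbf{Step 1: subsolution.} By Lemma~\ref{converse} it suffices to check \eqref{ae}. Let $M$ be one
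of $\Omega_1,\Omega_2,\Hy$, and let $U|_M$ be differentiable at $x\in M\cap B_R$, with gradient $p$
tangent to $M$. Fix $\theta\in(0,1)$ and $a=(\alpha_1,\alpha_2,\mu)\in A$, with $a\in A_0(x)$ if
$M=\Hy$. For small $t\ge0$, the point $X(t):=x+t\theta\,b(x,a)$ stays in $M\cap B_R$. For each $i$
with $x\in\Ob_i$, define $z_i(t)$ by
\[ \theta\,b_i(x,\alpha_i)=\theta\,b_i(X(t),\alpha_i)+(1-\theta)z_i(t). \]
For small $t$ we have $|z_i(t)|\le\delta$ and
$\theta\,l_i(X(t),\alpha_i)\le\theta\,l_i(x,\alpha_i)+1-\theta$. By \eqref{control} and convexity,
\[ \big(\theta\,b_i(x,\alpha_i),\ \theta\,l_i(x,\alpha_i)+(1-\theta)(C+1)\big)\in E_i(X(t)). \]
Use the controls given by Lemma~\ref{select} and keep $\mu$ unchanged. Then, for a short time, $X$ is
a trajectory with running cost at most $c:=\theta\,l(x,a)+(1-\theta)(C+1)$. By \eqref{dpp},
$U(x)\le ct+e^{-\lambda t}U(X(t))+o(t)$, and so
\[ \lambda U(x)-\theta\,b(x,a)\cdot p-c\le0 . \]
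Letting $\theta\to1$ and taking the supremum over $a$ gives \eqref{ae}.

\smallskip
\noindent\textbf{Step 2: supersolution.} Let $U-\phi$ have a local minimum at $x$, which we may
assume strict and equal to $0$. Suppose that $H(x,\phi(x),D\phi(x))<0$. Since $H$ is upper
semi-continuous, there are a closed ball $B$ centered at $x$ and $\kappa>0$ such that
\[
  H(\cdot,\phi,D\phi)\le-\kappa\ \text{ and }\ U\ge\phi\ \text{ in }B,\qquad
  U\ge\phi+\kappa\ \text{ on }\partial B .
\]
For $(X,a)\in\tau_A(x)$, let $T$ be the minimum of $1$ and the first time $X$ reaches $\partial B$.
Almost everywhere on $[0,T]$ we have
$\frac{d}{dt}\big(e^{-\lambda t}\phi(X)\big)\ge e^{-\lambda t}\big(\kappa-l(X,a)\big)$. Therefore
\[
  I_T(X,a)+e^{-\lambda T}U(X(T))-U(x)\ \ge\
  \kappa\int_0^Te^{-\lambda t}dt+e^{-\lambda T}(U-\phi)(X(T))\ \ge\ \kappa e^{-\lambda},
\]
because either $T=1$ or $X(T)\in\partial B$. This contradicts \eqref{dpp}.
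\end{proof}

%=====================================================================
\section{Comparison results}\label{sect:comp}
%=====================================================================

\subsection{Local comparison result}

\begin{proof}[Proof of Theorem~\ref{main}\,$(i)$]
Let $u_\e$ be given by Lemma~\ref{lip} and Proposition~\ref{smooth}, and let $x_\e$ maximize
$u_\e-v$ over $\overline\Oo$. If $x_\e\in\Oo$, then $u_\e$ is a test-function for $v$ at $x_\e$, so
\[
  \lambda(u_\e-v)(x_\e)
  =H\big(x_\e,u_\e(x_\e),Du_\e(x_\e)\big)-H\big(x_\e,v(x_\e),Du_\e(x_\e)\big)\le o(1).
\]
Otherwise $x_\e\in\partial\Oo$. In both cases
$\max_{\overline\Oo}(u_\e-v)^+\le\max_{\partial\Oo}(u_\e-v)^++o(1)$, and we let $\e\to0$.
\end{proof}

\subsection{Global comparison and uniqueness}\label{sect:gcr}

Some condition at infinity is needed, since both $0$ and $-\lambda|x|^2/4$ solve
$\lambda u+|Du|^2=0$. Let $\Cc_*$ and $\Cc^*$ be two classes of real-valued functions on $\R^N$,
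usually defined by growth conditions. The hypothesis of \cite{CRS} reads as follows.

\medskip
\noindent(LOC1): \textit{For each stratified subsolution $u\in\Cc_*$ and each supersolution
$v\in\Cc^*$, there are stratified subsolutions $u_\beta$ which converge pointwise to $u$ as
$\beta\to0$ and satisfy $(u_\beta-v)(x)\to-\infty$ as $|x|\to\infty$.}

\begin{proof}[Proof of Theorem~\ref{main}\,$(ii)$ and $(iii)$]
For fixed $\beta$ and all large $R$, we have $u_\beta\le v$ on $\partial B_R$, hence in $B_R$ by
$(i)$. Letting $R\to\infty$ and then $\beta\to0$ proves $(ii)$.

The first assertion of $(iii)$ is Proposition~\ref{Ulip} together with Theorem~\ref{exist}. If
$U_A^-\in\Cc_*\cap\Cc^*$, then $(ii)$ gives $u\le U_A^-\le v$ for every stratified subsolution
$u\in\Cc_*$ and every supersolution $v\in\Cc^*$. Minimality and uniqueness follow.
\end{proof}

\begin{remark}\label{rem:proviso}
The finiteness of $U_A^-$ cannot be deduced from hypotheses which are local in $x$. For
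$b_i=\alpha\in\R^N$ and $l_i=|\alpha|^2-e^{|x|^2}$, or for $b_i=\alpha\in\Bb_1$ and
$l_i=-e^{|x|^2}$, moving along a ray shows that $U_A^-\equiv-\infty$. The proof of
\cite[Proposition 3.4]{CRS} bounds $U_A^-$ from above only, so finiteness is a tacit assumption
there. So is $U_A^-\in\Cc_*\cap\Cc^*$, which is needed to apply global comparison to $U_A^-$.
\end{remark}

%=====================================================================
\section{Application to a superlinear example}\label{sect:ex}
%=====================================================================

We check all the hypotheses on a variant of the example in \cite[Section 6]{CRS}. Let $m>1$,
$m'=m/(m-1)$ and $A_i=\R^N$. Let $d_i,f_i$ be continuous on $\Ob_i$, with $0<d_i\le\bar d$,
$f_i\ge-f_0$ for some constants $\bar d,f_0$, and $f_i(x)=o(|x|^{m'})$ at infinity. Take
\[ b_i(x,\alpha)=d_i(x)\alpha,\qquad l_i(x,\alpha)=f_i(x)+|\alpha|^{m'}/m' . \]
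Then $E_i(x)$ is the epigraph of a convex function, (A1)--(A3) hold, and
\[ H_i(x,r,p)=\lambda r+\tfrac1m\,d_i(x)^m|p|^m-f_i(x). \]
Let $\Cc_*=\Cc^*$ be the class of functions which are $o(|x|^{m'})$ at infinity. It contains $U_A^-$,
because $-f_0\le\lambda U_A^-\le f_i$ on $\Ob_i$.

For (LOC1) we use the customary convex combination, as in \cite{BBC1,CRS}. The $C^1$ function
$\psi(x):=-k|x|^{m'}-f_0/\lambda$ satisfies
\[ H(x,\psi,D\psi)\le\big(\tfrac1m(\bar d\,k\,m')^m-\lambda k\big)|x|^{m'}\le0 \]
for small $k>0$. Let $u\in\Cc_*$ be a stratified subsolution and $0<\beta<1$. By convexity, the
functions $(1-\beta)u_\e+\beta\psi$ satisfy \eqref{approx} with limit
$u_\beta:=(1-\beta)u+\beta\psi$. So $u_\beta$ is a stratified subsolution by Lemma~\ref{converse},
and $u_\beta-v\to-\infty$ at infinity for every $v\in\Cc^*$. By Theorem~\ref{main}, $U_A^-$ is the
only stratified solution which is $o(|x|^{m'})$ at infinity.

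\begin{thebibliography}{99}

\bibitem{BCD} M.~Bardi and I.~Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of
Hamilton-Jacobi-Bellman Equations}, Birkh\"auser, 1997.

\bibitem{BBC1} G.~Barles, A.~Briani and E.~Chasseigne, A Bellman approach for two-domains optimal
control problems in $\R^N$, \emph{ESAIM Control Optim. Calc. Var.} 19 (2013), 710--739.

\bibitem{BBC2} G.~Barles, A.~Briani and E.~Chasseigne, A Bellman approach for regional optimal
control problems in $\R^N$, \emph{SIAM J. Control Optim.} 52 (2014); arXiv:1305.5813.

\bibitem{BBCI} G.~Barles, A.~Briani, E.~Chasseigne and C.~Imbert, Flux-limited and classical
viscosity solutions for regional control problems, \emph{ESAIM Control Optim. Calc. Var.} 24 (2018);
arXiv:1611.01977.

\bibitem{BC15} G.~Barles and E.~Chasseigne, (Almost) everything you always wanted to know about
deterministic control problems in stratified domains, \emph{Netw. Heterog. Media} 10 (2015);
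arXiv:1412.7556.

\bibitem{BC} G.~Barles and E.~Chasseigne, \emph{On Modern Approaches of Hamilton-Jacobi Equations
and Control Problems with Discontinuities}, Birkh\"auser, 2024; preliminary version
arXiv:1812.09197.

\bibitem{BH} A.~Bressan and Y.~Hong, Optimal control problems on stratified domains,
\emph{Netw. Heterog. Media} 2 (2007), 313--331.

\bibitem{CRS} E.~Chasseigne, R.~C.~Reis and S.~Sastre-G\'omez, Unbounded Hamilton-Jacobi-Bellman
equations with one co-dimensional discontinuities, arXiv preprint, May 2024.

\bibitem{CL} M.~G.~Crandall and P.-L.~Lions, Viscosity solutions of Hamilton-Jacobi equations,
\emph{Trans. Amer. Math. Soc.} 277 (1983), 1--42.

\bibitem{F} A.~F.~Filippov, On certain questions in the theory of optimal control,
\emph{J. SIAM Control Ser. A} 1 (1962), 76--84.

\bibitem{FIM} N.~Forcadel, C.~Imbert and R.~Monneau, The twin blow-up method for Hamilton-Jacobi
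equations in higher dimension, arXiv:2401.07741.

\bibitem{IM} C.~Imbert and R.~Monneau, Quasi-convex Hamilton-Jacobi equations posed on junctions:
the multi-dimensional case, \emph{Discrete Contin. Dyn. Syst.} 37 (2017); arXiv:1410.3056.

\bibitem{I} H.~Ishii, Weak KAM aspects of convex Hamilton-Jacobi equations with Neumann type
boundary conditions, \emph{J. Math. Pures Appl.} 95 (2011); arXiv:0910.0390.

\bibitem{LS} P.-L.~Lions and P.~E.~Souganidis, Well-posedness for multi-dimensional junction
problems with Kirchoff-type conditions, \emph{Rend. Lincei Mat. Appl.} 28 (2017), 807--816.

\bibitem{RSZ} Z.~Rao, A.~Siconolfi and H.~Zidani, Transmission conditions on interfaces for
Hamilton-Jacobi-Bellman equations, \emph{J. Differential Equations} 257 (2014), 3978--4014.

\bibitem{V} R.~Vinter, Convex duality and nonlinear optimal control,
\emph{SIAM J. Control Optim.} 31 (1993), 518--538.

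\end{thebibliography}

\end{document}
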